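# A SHORT PROOF THAT FINITE-PRECISION GNNS ARE EXPONENTIALLY MORE SUCCINCT THAN GRADED MODAL SUBSTITUTION CALCULUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem shows that a finite-precision recurrent graph neural network (GNN) of $\mathcal{O}(n)$ bits can test whether a node has even out-degree below $2^n$, whereas graded modal substitution calculus (GMSC) and its global-counting extension (GGMSC) need $\Theta(n2^n)$ bits. We give a shorter, self-contained proof of the whole theorem. For the lower bound, a program that omits the grading index $k$ cannot distinguish any two nodes of a graph formed by two cliques of sizes $k$ and $k+1$. For the recurrent and feedforward upper bounds, a single three-dimensional layer reads the parity of the degree from the direction in which one addition is rounded. The proof also strengthens the result. The feedforward network has depth one and size $\mathcal{O}(n)$, instead of depth $2n+2$ and size $\mathcal{O}(n^2)$, and the GGMSC bound rises from $2^{n-1}$ modalities to the optimal $2^n-1$.

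## 1 INTRODUCTION

Recurrent GNNs over floating-point numbers define the same node properties as GMSC (Ahvonen et al., 2024). Anonymous (2027, Theorem 3.2) proved that the logical definition can nevertheless be exponentially longer. The separating property is bounded degree parity: for $n\ge1$,

$$E_n(v)\quad\Longleftrightarrow\quad \deg^+(v)\in\{0,2,4,\dots,2^n-2\}. \tag{1}$$

Their proof has three components. A breakpoint lemma follows the root and leaves of a star, with separate cases for undirected edges and global counting. A recurrent network combines a clock, an alternating bit, a crossing detector, and a guard, and needs up to $2^n$ rounds. A second, layered network extracts the binary digits of the degree one at a time.

We replace these components with two observations. First, if the nodes to be distinguished lie in the same graph, global counts agree on them automatically. If that graph is also nearly regular, each formula has just one truth value to track. Second, floating-point addition already discards low-order bits, so the network does not have to search for the last bit of the degree.

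Our contributions are:

- We prove all the logical lower bounds by one induction, which applies unchanged to both logics and both graph domains.
- We prove both neural upper bounds with one transition. Its state is constant after the first round, and its correctness is a calculation modulo 4.

Table 1 compares the two proofs.

Table 1: The original proof and the present one.

| Claim | Anonymous (2027) | This paper |
|---|---|---|
| GMSC lower bound | Root and leaf analysis of stars: $2^n-1$ modalities | Two cliques: $2^n-1$ modalities |
| GGMSC lower bound | Further analysis of global counts: $2^{n-1}$ modalities | Same argument: $2^n-1$ modalities |
| Recurrent GNN | Clock: dimension 6, up to $2^n$ rounds | One rounding: dimension 3, one round |
| Layered GNN | Digit extraction: depth $2n+2$, size $\mathcal{O}(n^2)$ | Same network: depth 1, size $\mathcal{O}(n)$ |

**Related work.** The only earlier proof of the theorem that we know is that of Anonymous (2027). We keep their property, size conventions, and defining formula, as well as their plan of charging one grading index to each change in the property. Galliani et al. (2023) previously separated weighted counting from nonrecursive graded modalities. Our induction follows the usual pattern of bisimulation-invariance proofs (see Otto, 2019).

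Recovering a rounding error by subtracting both summands from their computed sum is classical (Dekker, 1971), as is adding a large constant to round to a coarser grid (see Rump et al., 2008). Foerster (2017) used rounding as a nonlinearity in neural networks. Closest to our construction, Park et al. (2024, Section 3.2) observe that a difference of two floating-point ReLU units can oscillate with the last bit of its input, which in their setting is an obstacle. We apply this kind of oscillation to the degree. The optional variant in Section 4 adapts the iterated tent map of Telgarsky (2015). The proofs below do not rely on any cited result.

## 2 MODELS AND SIZE MEASURES

We use the models and conventions of Anonymous (2027), which build on Ahvonen et al. (2024; 2025).

**Graphs and counting logic.** Graphs are finite and directed, and undirected graphs are those with a symmetric edge relation. The property $E_n$ is over the empty proposition alphabet, so nodes are unlabeled. Graded modal logic (GML) is built from $\top$, Boolean connectives, and *local* modalities $\Diamond_{\ge k}\varphi$ with index $k\ge1$, meaning that at least $k$ out-neighbors satisfy $\varphi$.

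A GMSC program has finitely many head predicates, some of them accepting. Each head predicate $X$ has a base rule $X(0):-\varphi_X$ and an induction rule $X:-\psi_X$. The GML formula $\varphi_X$ gives the value of $X$ in round zero. The formula $\psi_X$ may also use head predicates as atoms, and gives the value of $X$ in round $t+1$ from their values in round $t$. A node is accepted if it satisfies an accepting predicate in some round. GGMSC also allows *global* modalities $\langle E\rangle_{\ge k}\varphi$, meaning that at least $k$ nodes of the graph satisfy $\varphi$.

Size is the number of symbols, where an index $k$ costs $\lceil\log_2(k+1)\rceil$ bits. In directed acyclic graph (DAG) syntax, a shared subformula is charged only once.

**Finite-precision GNNs.** The binary float system with precision $p$ and exponent bound $q$ is

$$S=\{\,j\,2^{e-p} : j,e\in\mathbb{Z},\ |j|<2^p,\ |e|\le q\,\}. \tag{2}$$

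Every sum or product of two floats is rounded to a nearest element of $S$, with ties to even. In particular, rounding is monotone and fixes $S$.

An R-simple transition of dimension $d$ updates the state $x\in S^d$ of each node to

$$x'=\sigma\big((Cx+Ay)+\beta\big),\qquad \sigma(s)=\min(\max(0,s),1). \tag{3}$$

Here $C,A\in S^{d\times d}$, $\beta\in S^d$, and $y$ is the coordinatewise float sum of the out-neighbors' states, taken in increasing order. Inner products are accumulated in coordinate order, and the three terms are added as bracketed. On unlabeled graphs, all nodes have the same initial state. A recurrent GNN repeats one transition and accepts a node if an affine threshold test, the *readout*, succeeds there in some round. A depth-$L$ layered GNN applies $L$ transitions and then the readout.

Encoded size counts the bits needed for the float format, the dimension, the initial state, the readout, and all matrix and bias entries of every layer. Each number occupies a full word of $\Theta(p+\log q)$ bits.

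## 3 EXPONENTIAL SUCCINCTNESS FROM ONE ROUNDING

For $k\ge1$, let $G_k$ be the disjoint union of the undirected cliques on $k$ and $k+1$ nodes. Its degrees are $k-1$ and $k$, and both occur.

**Lemma 3.1 (Two-clique lemma).** *A GGMSC program in which $\Diamond_{\ge k}$ does not occur accepts either all nodes of $G_k$ or none.*

*Proof.* Call a formula *constant* if it holds at all nodes of $G_k$ or at none. The formula $\top$ and every formula $\langle E\rangle_{\ge j}\varphi$ are constant, as are Boolean combinations of constant formulas. If $\varphi$ is constant and $j\ne k$, then $\Diamond_{\ge j}\varphi$ is constant too: it holds everywhere if $\varphi$ does and $j<k$, and nowhere otherwise. By induction on rounds, every head predicate is therefore constant in every round. □

The following statement contains Theorem 3.2 of Anonymous (2027), item by item.

**Theorem 3.2 (Bounded parity).** *Let $n\ge1$ and $K=2^n$.*

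1. *$E_n$ is GML-definable. It is expressed by a recurrent R-simple GNN with precision $n+1$, encoded size $\mathcal{O}(n)$, and any fixed dimension $d\ge3$, in particular $d=6$.*
2. *For every $L\ge1$, $E_n$ is expressed by a depth-$L$ layered R-simple GNN of encoded size $\mathcal{O}(Ln)$. In particular, depth $2n+2$ gives size $\mathcal{O}(n^2)$.*
3. *Every GMSC or GGMSC program expressing $E_n$ contains at least $2^n-1$ graded modalities and has size at least $n2^{n-1}$, in tree or DAG syntax.*

*Items (1) and (2) hold on all finite directed graphs. Item (3) holds even if the program is only required to be correct on finite undirected graphs.*

*Proof.* We treat the logic first and then give one network for both upper bounds.

**The logic.** For $1\le k\le K-1$, the property $E_n$ holds on exactly one of the two cliques of $G_k$. By Lemma 3.1, a program for $E_n$ contains all of $\Diamond_{\ge1},\dots,\Diamond_{\ge K-1}$. Modalities with different indices cannot be shared, and the $K/2$ largest of these indices cost $n$ bits each. This proves item (3).

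Conversely, put $D_0=\top$ and $D_j=\Diamond_{\ge j}\top$ for $j\ge1$. Then $E_n$ is defined by the GML formula

$$\bigvee_{0\le i<K/2}\big(D_{2i}\wedge\neg D_{2i+1}\big). \tag{4}$$

**The network.** Take $p=n+1$, $q=n+2$, and $\eta=1/(8K)$. By Eq. (2), $S$ contains the integers $0,\dots,K$ and all multiples of $\eta$ in $[-\frac14,\frac14]$. In $[\frac12,1]$, however, its elements are exactly the multiples of $4\eta$, and these include $\frac34$.

Use coordinates $(h,a,b)$, initialized to $(1,0,0)$, and let $y_h$ be the aggregated $h$ coordinate. The transition is

$$h'=\sigma(h),\qquad a'=\sigma\big(z+\tfrac34\big),\qquad b'=\sigma(z),\qquad\text{where } z=3\eta\,h+2\eta\,y_h. \tag{5}$$

This has the form and evaluation order of Eq. (3), with $z$ the common $a$- and $b$-entry of $Cx+Ay$. The readout is

$$-\tfrac34h+a-b>0. \tag{6}$$

Informally, it asks whether the sum $z+\frac34$ was rounded up.

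Fix a node of out-degree $c$. Round zero rejects. Every node keeps $h=1$, so $y_h=c$ if $c\le K$, and $y_h\ge K$ otherwise, by monotonicity. Since Eq. (5) reads only $h$ and $y_h$, the state is the same in all rounds $t\ge1$. In that state $a$ is a float in $[\frac34,1]$, so the readout computes its partial sum $a-\frac34$ exactly and then subtracts $b$. There are two cases.

- If $c\le K-2$, then $b=z=(2c+3)\eta<\frac14$, without rounding. Hence $a-\frac34$ is the multiple of $4\eta$ nearest to $z$. For even $c$ we have $2c+3\equiv3\pmod 4$, so this multiple is $z+\eta$. For odd $c$ we have $2c+3\equiv1\pmod4$, so it is $z-\eta$. The readout value is $\eta$ or $-\eta$, respectively, and the node is accepted exactly when $c$ is even.
- If $c\ge K-1$, then $z\ge\frac14$ by monotonicity, so $b\ge\frac14\ge a-\frac34$ and the node is rejected. This is correct because $K-1$ is odd.

Thus the readout equals $E_n$ in every round $t\ge1$. The transition therefore expresses $E_n$ both as a recurrent network and when copied into $L$ layers. It has constantly many parameters of $\mathcal{O}(n)$ bits, and appending zero coordinates gives any fixed larger dimension. This proves items (1) and (2). □

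**Corollary 3.3.** *In both GMSC and GGMSC, the minimum number of modalities for $E_n$ is exactly $2^n-1$, and the minimum size is $\Theta(n2^n)$. Hence depth-one GNNs of encoded size $m$ over the empty alphabet can require equivalent programs of size $2^{\Omega(m)}$.*

*Proof.* Use Eq. (4) as the base rule of an accepting predicate $X$ with induction rule $X:-X$. This program has $K-1$ modalities and size $\mathcal{O}(nK)$, matching item (3). Item (2) with $L=1$ gives $m=\mathcal{O}(n)$. □

## 4 A VARIANT WITH EXACT ARITHMETIC

The proof of Theorem 3.2 is complete. Its network uses the rounding prescribed by the model, whereas the networks of Anonymous (2027) compute exactly below the cutoff. Their theorem does not require exactness, but this feature can also be obtained from a single transition.

**Proposition 4.1.** *A four-dimensional recurrent R-simple GNN of size $\mathcal{O}(n)$ expresses $E_n$ both over the float system of Section 3 and over the reals. It accepts only in round $n$, so $n$ copies of its transition form a layered GNN for $E_n$ of size $\mathcal{O}(n^2)$.*

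*Proof.* Put $\epsilon=1/K$, initialize $(h,\tau,u,w)=(\epsilon,\epsilon,\epsilon,0)$, and set

$$\begin{aligned}h'&=0, & u'&=\sigma(2u+2w+2y_h-1),\\ \tau'&=\sigma(2\tau), & w'&=\sigma(-2u-2w-2y_h+1).\end{aligned} \tag{7}$$

The readout is $\tau-u-w>\frac12$. We have $\tau\le\frac12$ before round $n$, so those rounds reject, and $\tau=1$ from round $n$ on. If the out-degree $c$ is at least $K$, then $y_h\ge1$ in the first update and $(u,w)=(1,0)$ from then on, so the node is rejected.

Let $c<K$. All values arising in Eq. (7) and the readout are multiples of $\epsilon$ in $[-2,2]$, so none is rounded. Write $s_t$ for the value of $u+w+y_h$ in round $t$. Then $s_t=u_t+w_t$ for $t\ge1$, and

$$s_0=(c+1)/2^n,\qquad s_{t+1}=|2s_t-1|.$$

This map sends $j/2^i$ to $|j-2^{i-1}|/2^{i-1}$, preserving the parity of the numerator when $i\ge2$. Hence $s_{n-1}=\frac12$ for even $c$, and $s_{n-1}\in\{0,1\}$ for odd $c$. It follows that $s_n=c\bmod 2$ and that $s_t=1$ for $t>n$. The readout therefore succeeds exactly when $t=n$ and $c$ is even. □

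## 5 DISCUSSION AND CONCLUSION

The bounded-parity separation follows from two facts. The logic needs a separate index for each pair of consecutive degrees it distinguishes, while the error of one floating-point addition can change sign exponentially often. The separation therefore appears at depth one, without labels or recurrence.

We have not reproved the further results of Anonymous (2027) on approximate extraction, weighted thresholds, or automata. In particular, their approximation theorem concerns a distribution on stars, to which the two-clique lemma does not apply.
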